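\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\def \R {\mathbb{R}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Orientation-Preserving Lipschitz Critical Points of F-divergences: Invariance and Stability of the Feedback Particle Filter Update in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The control input of the feedback particle filter is derived from the Euler-Lagrange equation of an f-divergence. For smooth nondegenerate inputs, this equation says that a weighted Jacobian is constant, whatever $f$ is. For Lipschitz inputs it is the Euler-Lagrange system of a degenerate polyconvex energy. There, constancy was known in the plane, but in higher dimensions only under hypotheses such as a positive lower bound on the Jacobian. We prove constancy in every dimension, for strictly convex $C^1$ functions $f$, for all Lipschitz weak solutions with nonnegative Jacobian. No injectivity or boundary condition is needed. The Jacobian may also change sign, provided that its negative values stay away from zero or that the number of orientation-reversing preimages is bounded. We then prove that the weighted Jacobians of uniformly Lipschitz approximate solutions converge strongly to a constant along subsequences, if their negative parts tend to zero. When $f'$ is singular at the origin, this requires an equi-integrability condition. Under a growth condition on the inputs, the particle law then converges to the posterior in total variation.
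\end{abstract}

\section{Introduction}

Nonlinear filtering asks for the conditional law of a state $X_t\in\R^d$ given the observations $Z$, where
\begin{align*}
dX_t&=a(X_t)dt+\sigma_BdB_t,\\
dZ_t&=h(X_t)dt+dW_t.
\end{align*}
The feedback particle filter (FPF) of Yang, Mehta and Meyn \cite{YMM,YLMM} represents this law by equally weighted particles. Each observation is assimilated by moving the particle at $x$ to $s(x)=x+v(x)$. See \cite{TM} for a survey, and \cite{EM} for a related use of transport maps in Bayesian inference.

In \cite{YMM} the control input $v$ is found from the Euler-Lagrange (E-L) equation of a Kullback-Leibler (K-L) divergence. Luo \cite{Luo} asked whether another f-divergence would give another input. With prior $p$ and posterior $q$, the E-L equation is
\begin{equation}\label{EL}
\dv\big(f'(\xi)\cof Ds\big)=0,\qquad \xi=\frac{q(s)}{p}\det Ds.
\end{equation}
Luo uses the identity $\dv\cof Ds=0$ to reduce \eqref{EL} to $\nabla\xi=0$, which does not involve $f$. That computation differentiates $v$ twice and inverts $Ds$ at every point.

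Two questions remain. First, \eqref{EL} makes sense for Lipschitz inputs, and it does not obviously keep $Ds$ invertible. Is $\xi$ still constant? Second, an optimization procedure solves \eqref{EL} only up to a residual. Does a small residual force the particle law to be close to the posterior?

For $p=q=1$ these are questions about critical points of $\int f(\det Ds)dx$. This energy is polyconvex, and Lipschitz critical points of polyconvex energies can be very irregular \cite{Sz}. For $f''>0$, Tione \cite{Ti} proved in every dimension that an a.e. positive Jacobian is locally constant on an open set of full measure. He obtained global constancy when $\det Ds\geq\delta>0$, or when $s$ is also $C^1$ or $W^{2,1}$. Yan \cite{Ya} studied further special classes, including homeomorphisms and radial maps. For $d=2$, Guerra and Tione \cite{GT} proved constancy with no sign condition, together with compactness of approximate solutions. The latter answered a question of Kirchheim, M\"uller and \v Sver\'ak \cite[Question 10]{KMS}.

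We answer both questions in every dimension for orientation-preserving inputs.
\begin{itemize}
\item Theorem \ref{thm-main} shows that $\xi$ is constant when $\det Ds\geq0$. It also covers two classes of sign-changing Jacobians, and divergences that are singular at zero, such as K-L and Hellinger. Theorem \ref{thm-cons} deduces that the update is exact under a growth condition.
\item Theorem \ref{thm-stab} extends the compactness theorem of \cite{GT} to every dimension, for sequences whose Jacobians have vanishing negative part.
\end{itemize}
We make no claim of constancy for sign-changing Jacobians outside the two classes just mentioned.

The planar proof does not carry over. It relies on the renormalization theorem of Bianchini and Gusev \cite{BG}, and on the fact that planar divergence-free fields are rotated gradients. Appendix B shows that renormalization fails for $d\geq3$, even for cofactor matrices with $\det Ds\geq0$. We work in the target space and follow the fibre $s^{-1}(y)$ as $y$ moves along a line. Equation \eqref{EL} says that the points of the fibre carry masses obeying a conservation law. The main task is to show that these points cannot exchange mass when they meet.

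Section II fixes the notation. Section III proves invariance and consistency, and Section IV proves stability.

\section{Preliminaries}

Fix an observation time $t_n$. Let $p$ be the density of the particles before the update, and let
\[
q=\frac{p\cdot p_{Y|X}(Y_{t_n}|\,\cdot\,)}{p_Y(Y_{t_n})}
\]
be its Bayes update. We assume that $p$ and $q$ are positive and $C^1$. The observation noise need not be Gaussian. The normalization $\int p=\int q=1$ is used only in Theorem \ref{thm-cons} and Corollary \ref{cor-tv}, so elsewhere $p=q=1$ is allowed. We take $d\geq2$, since for $d=1$ equation \eqref{EL} says directly that $f'(\xi)$ is constant.

Let $\Omega\subset\R^d$ be open and connected, and let $v:\Omega\to\R^d$ be locally Lipschitz. Put
\[
s=x+v,\quad J=\det Ds,\quad \rho=q(s)/p,\quad \xi=\rho J.
\]
The cost in \cite{Luo} is $\int pf(\xi)dx$. It equals $D_f(q\|s_\#p)$ when $s$ is an orientation-preserving diffeomorphism of $\R^d$. Here $s_\#$ denotes push-forward. We write $\cof A=(\det A)A^{-T}$, extended by continuity, and take divergences row by row. The first variation of the cost in a direction $\eta$ is
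\[
\int f'(\xi)\cof Ds:D\big(q(s)\eta\big)dx,
\]
which leads to \eqref{EL}. We use one of two assumptions.
\begin{enumerate}
\item[(As-1)] $f\in C^1(\R)$ is strictly convex.
\item[(As-2)] $f\in C^1(0,\infty)$ is strictly convex, and $J>0$ a.e.
\end{enumerate}
The $\chi^2$ divergence satisfies (As-1). The K-L and Hellinger divergences fall under (As-2).

\begin{definition}[Critical input]
A measurable function $\omega$ is {\em balanced} if $\omega\cof Ds$ is locally integrable and has zero distributional divergence. The input $v$ is {\em $f$-critical} if $f'(\xi)$ is balanced.
\end{definition}

Constants are balanced, by the Piola identity.

By the area formula, for a.e. $y$ the fibre $s^{-1}(y)$ is locally finite, avoids any prescribed null set, and consists of points where $Ds$ exists and is invertible. For such $y$ define
\[
\mu_y^\omega=\sum_{x\in s^{-1}(y)}\omega(x)\sgn J(x)\,\delta_x.
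\]
The total mass of this measure was used in \cite{GT}. We need the measure itself.

\begin{lemma}\label{lem-fibre}
Let $\omega\cof Ds$ and $F$ be locally integrable, and let $\varphi$ be Lipschitz with compact support in $\Omega$.
\begin{enumerate}
\item If $\dv(\omega\cof Ds-F)=0$, then in distributions
\begin{align}\notag
\nabla_y\mu_y^\omega(\varphi)={}&s_\#\big[(\omega\cof Ds-F)\nabla\varphi\big]\\\label{push}
&+\dv s_\#\big[\varphi F Ds^T\big].
\end{align}
\item Suppose $\omega=0$ a.e. on $\{J=0\}$. Then $\omega$ is balanced if and only if, for every $\varphi\in C_c^1(\Omega)$, the function $\mu_y^\omega(\varphi)$ is in $W^{1,1}(\R^d)$ and
\begin{equation}\label{grad}
\nabla_y\mu_y^\omega(\varphi)=\mu_y^\omega\big(Ds^{-T}\nabla\varphi\big).
\end{equation}
\item If $\omega$ is balanced and $V\Subset\Omega$ is open, then $\mu_y^\omega(V)$ is a.e. constant on each component of $\R^d\setminus s(\partial V)$.
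\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Test the $i$th row of the equation with $\varphi\,\psi(s)$, where $\psi$ is smooth. The identity $(\cof Ds)Ds^T=JI$ and the area formula give \eqref{push}. In 2), the area formula turns \eqref{push} with $F=0$ into \eqref{grad}. Conversely, integrating \eqref{grad} over $\R^d$ gives $\int\omega\cof Ds\,\nabla\varphi=0$.

For 3), let $K$ be a closed ball disjoint from $s(\partial V)$. Take $\varphi$ supported in $V$ and equal to $1$ near the compact set $V\cap s^{-1}(K)$. The right-hand side of \eqref{push} then vanishes inside $K$.
\end{IEEEproof}

\begin{definition}[Cell]
A connected open set $V\Subset\Omega$ is a {\em cell over} a connected open set $W$ if $s(V)\subset W$ and $s(\partial V)\cap W=\emptyset$. Its {\em multiplicity} is the essential supremum of $\#(V\cap s^{-1}(y))$.
\end{definition}

On a cell, $s:V\to W$ is proper. If $B\Subset\Omega$ is a ball and $W$ is a component of $\R^d\setminus s(\partial B)$, then each component of $B\cap s^{-1}(W)$ is a cell over $W$.

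Let $\mathcal A_Q$ be the set of sums of $Q$ unit point masses in $\R^d$, with the $1$-Wasserstein distance. A locally Lipschitz map $\Phi:W\to\mathcal A_Q$ has a graph current $G_\Phi$, and this current has no boundary in $\R^d\times W$ (Theorem \ref{thm-graph}). Suppose that $\Phi(y)=\mu_y^\theta$ a.e., where $\theta$ vanishes outside an open set $V\subset s^{-1}(W)$. The branches of $\Phi$ are then right inverses of $s$, so the area formula gives
\begin{equation}\label{current}
G_\Phi(\alpha)=[\theta](\alpha):=\int_V\theta\,(\mathrm{id},s)^*\alpha.
\end{equation}

\begin{remark}\label{rm-const}
Let $\theta$ be bounded. If $[\theta]$ has no boundary in $\R^d\times W$, then $\theta$ is locally a.e. constant in $V$. Indeed, let $\lambda(x)$ be a $(d-1)$-form compactly supported in $V$. Choose $\psi\in C_c^\infty(W)$ equal to $1$ near the image of its support. Then $0=[\theta](d(\psi\lambda))=\int\theta\,d\lambda$.
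\end{remark}

\section{Lipschitz control inputs}

\subsection{Invariance under the choice of f-divergence}

\begin{theorem}\label{thm-main}
Let $v$ be locally Lipschitz and $f$-critical. Then $\xi$ is a.e. constant in $\Omega$ in each of the following cases.
\begin{enumerate}
\item[(i)] (As-2) holds.
\item[(ii)] (As-1) holds, and $J\notin(-\delta,0)$ a.e. for some $\delta>0$. This includes $J\geq0$ and $|J|\geq\delta$.
\item[(iii)] (As-1) holds, and for every compact $K\subset\Omega$ the number of points of $K\cap s^{-1}(y)$ with $J<0$ is essentially bounded in $y$.
\end{enumerate}
Cases (ii) and (iii) also hold with the signs reversed. Under (As-1) alone, $\xi$ takes only countably many values outside a null set.
\end{theorem}

Throughout this subsection $v$ is $f$-critical. Put $\beta=\gamma(\xi)$ and define
\begin{align*}
\gamma&=f'-f'(0),& T_y&=\mu_y^\beta&&\text{under (As-1)},\\
\gamma&=f',& T_y&=\mu_y^1&&\text{under (As-2)}.
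\end{align*}
In both cases $\gamma$ is injective, and $T$ and $\mu^\beta$ satisfy \eqref{grad}. Moreover, $T_y$ gives each point $x$ of the fibre a positive mass that depends only on $\xi(x)$. For $c\neq0$ let
\[
E_c=\{\xi=c\},\qquad S_y^c=\sum_{x\in E_c\cap s^{-1}(y)}\delta_x.
\]
On each compact set, $|J|$ is bounded below on $E_c$, and therefore
\begin{equation}\label{speed}
|Ds^{-1}|\leq\Lambda_c\quad\text{on }E_c.
\end{equation}

The plan is to show that $1_{E_c}$ is balanced. The next lemma explains why this suffices.

\begin{lemma}\label{lem-int}
Let $V\Subset\Omega$ be open and connected. Let $\theta$ be bounded, integer-valued and balanced in $V$. Suppose that $\theta J\geq0$, and that $|J|\geq\delta>0$ a.e. on $\{\theta\neq0\}$. Then $\theta$ is a.e. constant in $V$.
\end{lemma}
\begin{IEEEproof}
The measures $\mu_y=\mu_y^\theta$ on $V$ are nonnegative, and \eqref{grad} gives
\begin{equation}\label{boot}
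|\nabla_y\mu_y(\varphi)|\leq C\mu_y(|\nabla\varphi|).
\end{equation}
The right-hand side is at most a multiple of $\mu_y(\tilde\varphi)$, for a larger cutoff $\tilde\varphi$. Finitely many applications of the Sobolev embedding show that every $\mu_y(\varphi)$ is bounded, and then Lipschitz. Hence $y\mapsto\mu_y$ has a vaguely continuous representative. Each of its values is a locally finite sum of unit masses in $s^{-1}(y)$.

Let $x_0\in V$ lie in the essential support of $\theta$, and put $y_0=s(x_0)$. Every ball around $x_0$ has $\mu_y$-mass at least $1$ for some $y$ arbitrarily close to $y_0$. Thus $Q=\mu_{y_0}(\{x_0\})\geq1$. Choose a ball $B\Subset V$ centred at $x_0$ whose closure contains no other atom of $\mu_{y_0}$. For $y$ in a small ball $W$ around $y_0$, the restriction of $\mu_y$ to $B$ has mass $Q$ and is supported in $\frac12B$. By \eqref{boot} and Kantorovich duality, it is a Lipschitz map $W\to\mathcal A_Q$.

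By Theorem \ref{thm-graph}, \eqref{current} and Remark \ref{rm-const}, $\theta$ is a constant near $x_0$, and this constant is nonzero. So the essential support is open and closed in $V$, and $\theta$ is locally constant on it.
\end{IEEEproof}

Let $B\Subset\Omega$ be a ball. Call a component $W$ of $\R^d\setminus s(\partial B)$ {\em regular} if $\xi$ is a.e. constant on each component of $B\cap s^{-1}(W)$. The following proposition says that no mass is exchanged when $y$ crosses $s(\partial B)$ between regular components.

\begin{proposition}\label{prop-cross}
For a.e. line $\ell$ with direction $e_i$, the set $\ell\cap s(\partial B)$ is finite and the following holds. Let $I\subset\ell$ be an open interval such that $I\setminus s(\partial B)$ lies in regular components. Then for all $c\neq0$ and $\varphi\in C_c^1(B)$, the function $S_y^c(\varphi)$ agrees a.e. on $I$ with a locally Lipschitz function, whose derivative is $S_y^c(e_i\cdot Ds^{-T}\nabla\varphi)$.
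\end{proposition}

The proof is in Appendix A. It rests on the fact that a point lies on the reduced boundary of at most two disjoint sets.

\begin{proposition}\label{prop-cell}
The function $\xi$ is a.e. constant on every cell of finite multiplicity.
\end{proposition}
\begin{IEEEproof}
We use induction on the multiplicity $N$. If $N=0$, then $J=0$ a.e. on the cell. Let $V$ be a cell over $W$ with $N\geq1$. In this proof, fibres and measures are restricted to $V$. By Lemma \ref{lem-fibre}, $T_y(V)$ is a.e. equal to a constant $m>0$ on $W$. In particular, $W$ is bounded.

{\em Step 1: motion along a line.} Let $\mathcal B$ be the family of balls $B\Subset V$ with rational centre and radius. Almost every line $\ell$ parallel to an axis has the following properties.
\begin{itemize}
\item Proposition \ref{prop-cross} holds for every $B\in\mathcal B$.
\item $T_y$ has a weakly continuous representative on $\ell\cap W$. This follows from \eqref{grad} for countably many $\varphi$, and from properness.
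\item For each $B\in\mathcal B$ and each component $W'$ of $\R^d\setminus s(\partial B)$, the function $T_y(B)$ takes its constant value from Lemma \ref{lem-fibre} at a.e. point of $\ell\cap W'$.
\end{itemize}
Let $R_\ell$ be the relatively open subset of $\ell\cap W$ on which $T_y$ is not concentrated at one point.

Fix $y_0\in R_\ell$. Every $x\in V$ lies in some $B\in\mathcal B$ with $T_{y_0}(\overline B)<m$. This inequality persists on an interval $I\subset\ell$ around $y_0$. So $T_y(B)<m$ a.e. on each component $W'$ of $\R^d\setminus s(\partial B)$ that meets $I$. Almost every fibre over $W'\cap W$ therefore has a point outside $B$. It follows that the cells in $B$ over $W'$ have multiplicity at most $N-1$. By induction, $W'$ is regular.

Now apply Proposition \ref{prop-cross}, with a finite partition of unity on the preimage of a compact neighbourhood of $y_0$. On each component of $R_\ell$, the mass of $S_y^c$ is constant. By \eqref{speed}, $S_y^c$ is Lipschitz there in the Wasserstein distance, with constant $N\Lambda_c$.

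Call the list of values of $\xi$ on a fibre, counted with repetition, the {\em type} of the fibre. We have shown that the type is a.e. constant on each component of $R_\ell$. The values that occur are the constants attached to countably many cells. Hence, outside a null set of $y$, fibres with more than one point have only countably many types.

{\em Step 2: almost every fibre carries one value of $\xi$.} Suppose not. Then some type $\tau$ containing two values $c_1\neq c_2$ occurs on a set of positive measure. Let $k_i$ be the number of times $c_i$ appears in $\tau$. Define $\Delta(y)$ to be the diameter of the fibre if its type is $\tau$, and $0$ otherwise.

On a component of $R_\ell$ of type $\tau$, the function $\Delta$ is Lipschitz with a constant independent of $\ell$ and of the component. At an endpoint lying in $W$, the measure $T_y$ tends to a point mass. The masses of its atoms are bounded below in terms of $\tau$, so $\Delta$ tends to $0$ there. Thus $\Delta$ is uniformly Lipschitz on the segments of $\ell\cap W$, for a.e. $\ell$. It therefore has a locally Lipschitz representative on $W$ with bounded gradient.

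On the open set $W_\tau=\{\Delta>0\}$, the same reasoning shows that the maps $\Phi_i(y)=S_y^{c_i}\in\mathcal A_{k_i}$ are locally Lipschitz, with a uniform local constant.

We now squeeze these two maps together near $\partial W_\tau$. Let $b(y)$ be the barycentre of $\Phi_1(y)$. Let $\chi$ be a Lipschitz function equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define $\Phi_i^\epsilon$ by moving each point $x$ of $\Phi_i(y)$ to
\[
b(y)+\chi\big(\Delta(y)/\epsilon\big)\big(x-b(y)\big).
\]
Since $|x-b(y)|\leq\Delta(y)$, the local Lipschitz constants of $\Phi_i^\epsilon$ are bounded independently of $\epsilon$. The current
\[
G^\epsilon=\frac1{k_1}G_{\Phi_1^\epsilon}-\frac1{k_2}G_{\Phi_2^\epsilon}
\]
has no boundary over $W_\tau$, and it vanishes over $\{\Delta<\epsilon\}$. Extended by zero, it has no boundary over $W$.

We have $|\{0<\Delta\leq2\epsilon\}|\to0$ as $\epsilon\to0$. By \eqref{current}, $G^\epsilon$ converges in mass to $[\theta]$, where
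\[
\theta=\Big(\frac{\sgn c_1}{k_1}1_{E_{c_1}}-\frac{\sgn c_2}{k_2}1_{E_{c_2}}\Big)1_{V\cap s^{-1}(W_\tau)}.
\]
By Remark \ref{rm-const}, $\theta$ is constant in $V$. It is not zero, so $E_{c_1}\cup E_{c_2}$ covers almost all of $V$. Then
\[
1_{E_{c_1}}=\frac{\beta-\gamma(c_2)}{\gamma(c_1)-\gamma(c_2)}
\]
is balanced in $V$. Both $E_{c_1}$ and $E_{c_2}$ have positive measure in $V$. This contradicts Lemma \ref{lem-int}, applied to $(\sgn c_1)1_{E_{c_1}}$.

{\em Step 3.} Almost every fibre now consists of $k(y)\leq N$ points, all with the same value $c(y)$. Under (As-2), both $k(y)$ and $k(y)\gamma(c(y))$ are constant by Lemma \ref{lem-fibre}, so $c(y)$ is constant. Under (As-1) we have $|\gamma(c(y))|=m/k(y)$. So $\xi$ takes finitely many values in $V$, and $N!\,\beta/m$ is integer-valued. It is constant by Lemma \ref{lem-int}.
\end{IEEEproof}

\begin{remark}
Step 2 excludes two families of sheets with a common boundary. The same obstruction appears, in cohomological form, in the \v Cernavskii--V\"ais\"al\"a theorem on discrete open maps \cite{Va}. Here $s$ is not known to be discrete or open, and the bound \eqref{speed} takes the place of these properties.
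\end{remark}

\begin{IEEEproof}[Proof of Theorem \ref{thm-main}]
On a cell $V$, let $N^\pm(y)$ count the points of the fibre with $\pm J>0$. The difference $N^+-N^-=\mu_y^1(V)$ is a.e. constant. So $V$ has finite multiplicity as soon as one of $N^\pm$ is essentially bounded. This holds by hypothesis in cases (i) and (iii). In case (ii), each point with $J<0$ has $T_y$-mass bounded below, and $T_y(V)$ is constant. Hence $N^-$ is bounded. The reversed signs are treated in the same way.

Fix a ball $B\Subset\Omega$. By Proposition \ref{prop-cell}, every component of $\R^d\setminus s(\partial B)$ is regular. By Proposition \ref{prop-cross}, $S_y^c(\varphi)$ is absolutely continuous on a.e. line parallel to an axis, for $\varphi\in C_c^1(B)$. Its partial derivatives are given by \eqref{grad}, and they are integrable by the area formula. Lemma \ref{lem-fibre} shows that $(\sgn c)1_{E_c}$ is balanced in $B$. By Lemma \ref{lem-int}, each $E_c$ has zero or full measure in $B$.

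Since $s(\partial B)$ is null, countably many cells cover almost all of $B\cap\{J\neq0\}$. So either $J=0$ a.e. in $B$, or some $E_c$ has positive, and hence full, measure in $B$. As $\Omega$ is connected, $\xi$ is constant.

For the last assertion assume only (As-1). Let $x_0$ be a point where $Ds$ is invertible, and a Lebesgue point of both $\beta J$ and $|\beta|$. On a small closed ball $\overline B$ around $x_0$ we have $|s(x)-y_0|\geq c_0|x-x_0|$, where $y_0=s(x_0)$ and $c_0>0$. Hence $T_y(B)$ equals a constant $m$ for a.e. $y$ near $y_0$. For small $r$,
\[
m|B_r|=\int_{B\cap s^{-1}(B_r(y_0))}\beta J\,dx=\big(|\beta(x_0)|+o(1)\big)|B_r|,
\]
because the domain of integration is asymptotic to an ellipsoid of volume $|B_r|/|J(x_0)|$. Thus $m=|\beta(x_0)|$, and so $|\beta|\leq|\beta(x_0)|$ a.e. near $x_0$. It follows that $|\beta(x_0)|$ is the essential supremum of $|\beta|$ over some rational ball. There are only countably many such numbers.
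\end{IEEEproof}

\subsection{Consistency}

\begin{theorem}[Consistency]\label{thm-cons}
Let $\Omega=\R^d$, and let $v$ satisfy the hypotheses of one of the cases of Theorem \ref{thm-main}. If $s$ is proper and $J$ is not a.e. zero, then $s_\#p=q$. Both conditions hold if
\begin{equation}\label{growth}
|v(x)|\leq C+\vartheta|x|\quad\text{for some }\vartheta<1.
\end{equation}
In that case $\xi=1$ a.e., and $s$ is a locally bi-Lipschitz homeomorphism of $\R^d$.
\end{theorem}
\begin{IEEEproof}
We know that $\xi=c$ a.e. Let $k$ be the degree of the proper map $s$. Since $J$ has one sign, a.e. fibre has $|k|$ points, and
\[
c=\int p\,\xi\,dx=\int q(s)J\,dx=k.
\]
If $c\neq0$, the density of $s_\#p$ at $y$ is
\[
\sum_{s(x)=y}\frac{p(x)}{|J(x)|}=\frac{|k|}{|c|}\,q(y)=q(y).
\]
Under \eqref{growth}, the maps $x+tv$ form a proper homotopy, so $k=1$. By \eqref{grad} and \eqref{speed}, the a.e. defined inverse of $s$ has a locally Lipschitz representative $w$. The identities $s\circ w=\mathrm{id}$ and $w\circ s=\mathrm{id}$ hold a.e., and hence everywhere.
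\end{IEEEproof}

Invertibility of $I+Dv$ is part of the definition of an admissible input in \cite{Luo}. Under \eqref{growth} and the hypotheses above, it follows a.e. from the E-L equation.

\section{Stability of the control input}

Let $v_j$ be inputs whose Lipschitz constants are bounded, uniformly in $j$, on each compact subset of $\Omega$. Define $s_j,J_j,\rho_j,\xi_j,\beta_j$ as before. We call $(v_j)$ {\em approximately $f$-critical} if
\begin{equation}\label{approx}
\dv\big(f'(\xi_j)\cof Ds_j\big)=\dv F_j,\quad F_j\to0\text{ in }L^1_{\rm loc},
\end{equation}
and one of the following holds.
\begin{enumerate}
\item[(a)] (As-1) holds, and $J_j^-:=\max(-J_j,0)\to0$ in $L^1_{\rm loc}$.
\item[(b)] (As-2) holds for every $j$, and the functions $f'(\xi_j)$ are locally equi-integrable.
\end{enumerate}

\begin{theorem}\label{thm-stab}
Let $(v_j)$ be approximately $f$-critical, with $v_j\to v$ locally uniformly. Then $\xi_j\to\xi$ in $L^r_{\rm loc}$ for every $r<\infty$. Moreover, $v$ is $f$-critical and $\xi$ is constant.
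\end{theorem}

\subsection{Two lemmas}

The first lemma is a form of Allard's strong constancy lemma \cite{Al}, which was brought to this problem in \cite{GT}. We include its short proof.

\begin{lemma}\label{lem-allard}
Let $\nabla h_j=a_j+\dv M_j$, with all terms supported in a fixed ball. Suppose that the functions $h_j$ are equi-integrable, the measures $a_j$ have bounded mass, and the mass of $M_j$ tends to $0$. Then $(h_j)$ is precompact in $L^1$.
\end{lemma}
\begin{IEEEproof}
Mollifying at a sufficiently small scale, we may assume that all terms are smooth. Let $\Gamma$ be the fundamental solution of the Laplacian. Then
\[
h_j=\sum_i\partial_i\Gamma*(a_j)_i+\sum_{i,k}\partial_i\partial_k\Gamma*(M_j)_{ik}.
\]
The first sum is precompact in $L^1_{\rm loc}$, since $\nabla\Gamma\in L^1_{\rm loc}$. The second tends to $0$ in measure, by the weak $(1,1)$ Calder\'on--Zygmund estimate. Equi-integrability turns convergence in measure into convergence in $L^1$.
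\end{IEEEproof}

The second lemma says that an almost balanced set covers most of a ball in the target. The radius of that ball does not depend on the density of the set.

\begin{lemma}\label{lem-cover}
Let $L\geq1$, $\Lambda=2L^{d-1}$ and $\kappa=1/(18\Lambda)$. For each $\eta>0$ there is $\epsilon>0$ with the following property. Let $s$ be $L$-Lipschitz on $B_r(x)$. Let $E\subset B_r(x)$ be a measurable set on which $s$ is injective and $J\geq1/2$. Suppose that
\begin{gather*}
\dv(1_E\cof Ds-F)=0,\qquad \int_{B_r(x)}|F|\leq\epsilon r^d,\\
|E\cap B_{\kappa r/L}(x)|\geq\eta|B_{\kappa r/L}|.
\end{gather*}
Then $|B_{2\kappa r}(s(x))\setminus s(E)|<\frac12|B_{\kappa r}|$.
\end{lemma}
\begin{IEEEproof}
Normalize so that $r=1$ and $x=s(x)=0$. Suppose that $(s_k,E_k,F_k)$ are counterexamples with $\epsilon\to0$. Take $\varphi\in C_c^1(B_1;[0,1])$ with $\varphi=1$ on $B_{1/2}$ and $|\nabla\varphi|\leq3$. Let $h_k=\varphi\circ(s_k|_{E_k})^{-1}$ on $s_k(E_k)$, and $h_k=0$ elsewhere.

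Apply \eqref{push} with $\omega=1_{E_k}$. By injectivity, the measure $(s_k)_\#[1_{E_k}\cof Ds_k\nabla\varphi]$ has density at most $3\Lambda$. The measures containing $F_k$ tend to $0$ in mass. By Lemma \ref{lem-allard}, a subsequence of $h_k$ converges in $L^1$ to a $3\Lambda$-Lipschitz function $h$.

Each $h_k$ equals $1$ on a subset of $B_\kappa$ of measure at least $\frac\eta2|B_{\kappa/L}|$. So $h=1$ at some point of $B_\kappa$, and $h\geq1-9\Lambda\kappa=1/2$ on $B_{2\kappa}$. Therefore $|B_{2\kappa}\setminus s_k(E_k)|\to0$, a contradiction.
\end{IEEEproof}

\subsection{Proof of stability}

Step 2 below follows the approach of \cite{GT}. Step 3 replaces their use of planar quasiregular maps.

\begin{IEEEproof}[Proof of Theorem \ref{thm-stab}]
If $f'(0+)$ is finite in case (b), then $f$ extends to a function satisfying (As-1), and we are in case (a). So in case (b) we assume $f'(0+)=-\infty$.

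{\em Step 1: localization.} Minors are weakly continuous, so $J_j\rightharpoonup J\geq0$ and $\cof Ds_j\rightharpoonup\cof Ds$ weakly-$*$ on compact sets. Pass to a subsequence such that $J_j^2\rightharpoonup H$, and such that $|\beta_j|$ converges weakly in $L^1_{\rm loc}$. We shall show that $H=J^2$ a.e., which gives strong convergence of $J_j$.

Let $x_0$ be a Lebesgue point of both limits at which $A=Ds(x_0)$ exists and $\det A\geq0$. Consider the maps $(s_j(x_0+rx)-s(x_0))/r$, and let $r\to0$ slowly as $j\to\infty$. We obtain $L$-Lipschitz maps on $B_8$, again called $s_j$, with these properties:
\begin{itemize}
\item $s_j\to Ax$ and $\rho_j\to\rho_0>0$ uniformly;
\item \eqref{approx} holds, and $F_j\to0$ and $J_j^-\to0$ in $L^1(B_8)$;
\item $\beta_j$ is bounded in $L^1(B_8)$;
\item the mean of $J_j^2$ over $B_1$ tends to $H(x_0)$.
\end{itemize}
It suffices to show that $J_j\to\det A$ in $L^1(B_1)$ along a subsequence. If $\det A=0$, this follows from $|J_j|=J_j+2J_j^-$. Otherwise compose with $A^{-1}$ in the target, and adjust $\rho_j$, $F_j$ and $L$ accordingly. We may then assume $A=I$.

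{\em Step 2: the Jacobians approach two values.} For large $j$, the map $s_j$ has degree $1$ over $B_7$. So a.e. fibre over $B_7$ has $1+2N_j^-$ points, where $N_j^-$ counts those with $J_j<0$. Let $G_j$ be the set of $x\in B_6$ such that $J_j(x)>0$ and $x$ is the only point of its fibre. By the area formula,
\[
\int_{B_6\setminus G_j}|J_j|\leq3\int_{B_8}J_j^-\to0.
\]
In case (a) this gives $\beta_j\to0$ in $L^1(B_6\setminus G_j)$, since $\gamma(0)=0$. In case (b) the set $B_6\setminus G_j$ is null. After changing $F_j$ by a term that tends to $0$ in $L^1$, we may therefore replace $\beta_j$ by $\beta_j1_{G_j}$ in the equation on $B_6$.

Take $\varphi\in C_c^1(B_6;[0,1])$ equal to $1$ on $B_5$. Let $h_j=(\varphi\beta_j)\circ(s_j|_{G_j})^{-1}$, extended by zero. In case (a) these functions are uniformly bounded. In case (b) they are equi-integrable, because
\[
\int_{|h_j|>M}|h_j|\leq\int_{|\beta_j|>M}|\beta_j|J_j,
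\]
and $J_j$ is uniformly small on $\{|\beta_j|>M\}$ when $M$ is large. By \eqref{push} and Lemma \ref{lem-allard}, a subsequence of $h_j$ converges in $L^1$. The first term on the right of \eqref{push} vanishes on $B_4$ for large $j$, so the limit is a constant $m$ there. Changing variables, we get
\[
J_j\big(\gamma(\rho_jJ_j)-m\big)\to0\quad\text{in }L^1(B_3).
\]
Since $J_j\rightharpoonup1$, there is $c\geq1$ with $\gamma(\rho_0c)=m$. With $E_j=G_j\cap B_3\cap\{J_j>1/2\}$, we have
\begin{equation}\label{two}
J_j-c1_{E_j}\to0\text{ in }L^1(B_3),\quad |E_j\cap B_1|\to\frac{|B_1|}c.
\end{equation}
It remains to show that $c=1$. In case (b) this is immediate: the $L^1$ bound on $\beta_j$ and $\gamma(0+)=-\infty$ force $|B_3\setminus E_j|\to0$.

{\em Step 3: $c=1$ in case (a).} Here $m>0$ and $\beta_j-m1_{E_j}\to0$ in $L^1(B_3)$. So, with new errors $F_j\to0$ in $L^1(B_3)$,
\[
\dv(1_{E_j}\cof Ds_j-F_j)=0.
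\]
Fix $\eta>0$ and take $\epsilon$ from Lemma \ref{lem-cover}. Let $E_j^*$ be the set of $x\in E_j\cap B_1$ such that, for every $0<r\leq1$,
\[
|E_j\cap B_r(x)|\geq\eta|B_r|,\qquad\int_{B_r(x)}|F_j|\leq\epsilon r^d.
\]
Besicovitch's covering theorem, applied to the balls on which one of these conditions fails, gives
\begin{equation}\label{good}
|(E_j\cap B_1)\setminus E_j^*|\leq C\eta+C\epsilon^{-1}\|F_j\|_{L^1}.
\end{equation}

Let $x,x'\in E_j^*$ be distinct, and put $r=|x-x'|/2$. Suppose that $|s_j(x)-s_j(x')|\leq\kappa r$. By Lemma \ref{lem-cover}, the images of the disjoint sets $E_j\cap B_r(x)$ and $E_j\cap B_r(x')$ each cover more than half of $B_{\kappa r}(s_j(x))$. This contradicts injectivity on $E_j$. Hence the inverse $w_j$ of $s_j|_{E_j^*}$ is $(2/\kappa)$-Lipschitz on $Y_j=s_j(E_j^*)$. This constant does not depend on $\eta$.

The map $w_j-\mathrm{id}$ tends to $0$ uniformly on $Y_j$. Extend and truncate its components. We obtain uniformly Lipschitz maps $w_j$ on $\R^d$ that converge uniformly to the identity. Therefore $\int_{B_1}\det Dw_j\to|B_1|$.

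By \eqref{two} and \eqref{good},
\[
|Y_j|=\int_{E_j^*}J_j\geq|B_1|-C\eta-o(1).
\]
Also $Y_j\subset B_{1+o(1)}$. Since $\det Dw_j>0$ a.e. on $Y_j$, we conclude that
\[
\frac{|B_1|}c+o(1)\geq|E_j^*|=\int_{Y_j}\det Dw_j\geq|B_1|-C\eta-o(1),
\]
with $C$ independent of $\eta$. Letting $j\to\infty$ and then $\eta\to0$ gives $c=1$.

{\em Step 4: the limit.} We have shown that $J_j\to J$ in $L^2_{\rm loc}$. The $J_j$ are locally uniformly bounded, so $\xi_j\to\xi$ in every $L^r_{\rm loc}$ with $r<\infty$. In case (a) it follows that $\beta_j\to\beta$ in $L^1_{\rm loc}$. In case (b), Fatou's lemma gives $\xi>0$ a.e., and Vitali's theorem gives the same convergence. So we can pass to the limit in \eqref{approx}. Theorem \ref{thm-main} then shows that $\xi$ is constant.
\end{IEEEproof}

\begin{corollary}\label{cor-tv}
Let $\Omega=\R^d$. Let $(v_j)$ be approximately $f$-critical and satisfy \eqref{growth} with common constants. Then $(s_j)_\#p\to q$ in total variation.
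\end{corollary}
\begin{IEEEproof}
By the Arzel\`a--Ascoli theorem and Theorems \ref{thm-stab} and \ref{thm-cons}, $\xi_j\to1$ in $L^1_{\rm loc}$. Fix $R$ and $\epsilon\in(0,1)$, and put $G_j=B_R\cap\{|\xi_j-1|\leq\epsilon\}$. On $s_j(G_j)$, the measure $(s_j)_\#p$ is at least $q/(1+\epsilon)$. By degree theory, $s_j(B_R)$ contains the open ball of radius $(1-\vartheta)R-C$ about the origin. The Lipschitz bound gives $|s_j(B_R\setminus G_j)|\to0$. Let $j\to\infty$, and then $\epsilon\to0$ and $R\to\infty$.
\end{IEEEproof}

\section{Conclusion}

In every dimension, the E-L equation of the FPF update reduces to the $f$-independent condition $\xi=\text{const}$ for orientation-preserving Lipschitz inputs. Second derivatives and a lower bound on the Jacobian are not needed. Under the assumptions of Corollary \ref{cor-tv}, a vanishing residual gives convergence to the posterior. These results concern one Bayesian update, and the stability theorem gives no rate. For a sign-changing critical input under (As-1), a nonconstant $\xi$ would have to take countably many values, accumulating at zero from both sides.

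\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition \ref{prop-cross}}

\begin{IEEEproof}
Take $i=d$, and write $y=(y',y_d)$ and $s=(s',s_d)$. Put $Z=s(\partial B)$, a compact set with $\mathcal H^{d-1}(Z)<\infty$. Apply the area formula to $s':\partial B\to\R^{d-1}$. It shows that a.e. vertical line meets $Z$ in finitely many points. Outside a set with null image, $\partial B$ splits into countably many pieces on which $s'$ is bi-Lipschitz. Hence there are countably many Lipschitz graphs $\Sigma=\{y_d=\zeta(y')\}$ whose union contains $\ell\cap Z$ for a.e. $\ell$.

{\em Step 1: inside a regular component.} Let $W$ be regular. Call a component $V$ of $B\cap s^{-1}(W)$ {\em active} if its constant $c_V$ is nonzero, and put $\sigma_V=\sgn c_V$. By Lemma \ref{lem-fibre}, a.e. fibre over $W$ has the same number $Q\geq1$ of points in $V$. So there are finitely many active cells over $W$, and $W$ is bounded if there is one. Apply \eqref{grad} on $V$ to the constant $\sigma_V$. With \eqref{speed} and properness, it shows that
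\[
\Phi_V(y)=\sum_{x\in V\cap s^{-1}(y)}\delta_x
\]
has a locally Lipschitz representative $W\to\mathcal A_Q$, with a uniform local constant.

By Fubini's theorem, this proves the proposition on the intervals of $I\setminus Z$. It also shows that $\Phi_V$ has one-sided limits at their endpoints. We must match these limits.

{\em Step 2: sets of finite perimeter.} Fix a graph $\Sigma$ and two regular components $W^+$ and $W^-$, possibly equal. There are countably many such choices. Put
\[
U^\pm=W^\pm\cap\{\pm(y_d-\zeta(y'))>0\}.
\]
Let $\mathcal F^\pm$ be the family of sets $A=V\cap s^{-1}(U^\pm)$, where $V$ is active over $W^\pm$. The finitely many sets of these two families are pairwise disjoint.

Each such $A$ has finite perimeter. To see this, write $U$ for the corresponding $U^\pm$. The set $\partial U\subset Z\cup\Sigma$ is compact and has finite $\mathcal H^{d-1}$ measure. Cover it by finitely many balls with radii $r_l\leq1/k$ and $\sum r_l^{d-1}\leq C$. Cutting off around these balls gives Lipschitz functions $\chi_k$, compactly supported in $U$, with $0\leq\chi_k\leq1$, $\chi_k\to1_U$ and $\int|\nabla\chi_k|\leq C$. The functions $1_V\chi_k(s)$ are Lipschitz and converge to $1_A$. If $L$ is the Lipschitz constant of $s$ on $B$, then
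\[
\int_V|\nabla(\chi_k\circ s)|\leq\frac{LQ}{\operatorname{ess\,inf}_V|J|}\int|\nabla\chi_k|\leq C.
\]

{\em Step 3: at most two sheets meet at a point.} Apply Theorem \ref{thm-slice} to $A$, with the test function $\varphi\,\psi(s')$. Here $\varphi$ and $\psi$ are smooth. We have $(\cof Ds\,\nabla(\psi\circ s'))_d=0$. By the area formula, the left-hand side of \eqref{GG} therefore equals
\[
\sigma_V\int_U\psi(y')\,\partial_d\big[\Phi_V(y)(\varphi)\big]dy.
\]
Let $\varphi$ and $\psi$ range over countable dense families. For a.e. line $\ell=\{y'\}\times\R$ we obtain
\begin{equation}\label{ends}
\sigma_V\sum_{(a,b)}\big[\Phi_V(b-)-\Phi_V(a+)\big]
=\sum_{\substack{x\in\partial^*A\\ s'(x)=y'}}\varepsilon_A(x)\delta_x.
\end{equation}
The first sum runs over the finitely many intervals of $\ell\cap U$.

Let $y_0\in\ell\cap Z\cap\Sigma$ be a point at which $\ell$ passes upward from $W^-$ to $W^+$. Let $x_0\in B\cap s^{-1}(y_0)$. For $A\in\mathcal F^\pm$, let $n_A$ be the mass that $\Phi_V(y_0\pm)$ gives to $x_0$. The set $U$ lies on one side of $\Sigma$, so the left-hand side of \eqref{ends} gives $x_0$ the mass $\mp\sigma_Vn_A$. Hence $n_A\leq1$, and $n_A=1$ only if $x_0\in\partial^*A$. In that case $A$ has density $1/2$ at $x_0$. Since the sets are disjoint,
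\begin{equation}\label{atmost}
\sum_{A\in\mathcal F^+}n_A+\sum_{A\in\mathcal F^-}n_A\leq2.
\end{equation}

{\em Step 4: matching.} By \eqref{grad}, for a.e. $\ell$ the two one-sided limits of $T_y$ at $y_0$ agree as measures on $B$. The same holds for $\mu_y^\beta$. Every active cell carries a positive $T$-mass. So if one sum in \eqref{atmost} is nonzero, then so is the other, and both equal $1$. Let $V^+$ and $V^-$ be the two cells concerned.

Apply Theorem \ref{thm-slice} to the union of all the sets $A$. It shows that the sum of the left-hand sides of \eqref{ends} has only atoms of mass $\pm1$, for a.e. $\ell$. Its mass at $x_0$ is $\sigma_{V^-}-\sigma_{V^+}$, so the two signs agree. The matching of $\mu^\beta$ at $x_0$ now gives $\gamma(c_{V^+})=\gamma(c_{V^-})$. Thus $c_{V^+}=c_{V^-}$.

Hence the two one-sided limits of $S_y^c$ at $y_0$ agree on $B$, for every $c$.
\end{IEEEproof}

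\subsection{Failure of renormalization for $d\geq3$}

In the plane, the square of a bounded balanced function is balanced \cite{BG,GT}. The following example shows that this fails for $d\geq3$. It also shows that the proof of Theorem \ref{thm-main} needs the bound \eqref{speed}, and not only the sign of $\beta$.

\begin{proposition}
For $d\geq3$ there are a Lipschitz map $s$ on $\R^d$ with $J\geq0$, and a bounded balanced function $\omega$ with $\sgn\omega=\sgn J$ a.e., such that $\omega^2$ is not balanced.
\end{proposition}
\begin{IEEEproof}
It suffices to treat $d=3$ and take a product with the identity. Choose a Whitney triangulation of $\{x_3>0\}$, with finitely many shapes and with diameters comparable to the height. Each tetrahedron of its barycentric subdivision is the join of a segment of the $1$-skeleton and a segment of the dual graph. Accordingly write $x=(1-t)a+tb$, with $a$ on the skeleton and $b$ on the dual graph. Then
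\[
|Da|\leq\frac C{1-t},\qquad|Db|\leq\frac Ct,\qquad|\nabla t|\leq\frac C{x_3}.
\]
Let $P$ be the orthogonal projection onto $\{x_3=0\}$. Define $s$, $s^{(1)}$ and $s^{(2)}$ at $x$ as the positions at time $t$ on the following polygonal paths, each leg taking time $1/5$:
\begin{align*}
s&:\ a\to b\to Pb\to Pa\to a\to b,\\
s^{(1)}&:\ a\to b\to b\to b\to b\to b,\\
s^{(2)}&:\ a\to a\to a\to a\to a\to b.
\end{align*}
These maps are Lipschitz and move $x$ by at most $Cx_3$. Extend them by the identity to $\{x_3\leq0\}$.

The map $s$ has $J>0$ on the first and last legs, and rank at most $2$ on the others. Let $\omega=1$ on $\{x_3<0\}$, $\omega=1/2$ on the first and last legs, and $\omega=0$ elsewhere. A map into a graph has rank at most $1$, and so has zero cofactor matrix. Therefore
\[
\omega\cof Ds=\tfrac12\big(\cof Ds^{(1)}+\cof Ds^{(2)}\big),
\]
which is divergence-free by the Piola identity. However, $\omega^2=\frac12\omega+\frac121_{\{x_3<0\}}$, and $1_{\{x_3<0\}}I$ is not divergence-free.
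\end{IEEEproof}

\subsection{Two results from geometric measure theory}

\begin{theorem}[Almgren; see {\cite[Section 1 and Theorem 2.1]{DS}}]\label{thm-graph}
Let $W\subset\R^d$ be open, and let $\Phi:W\to\mathcal A_Q$ be locally Lipschitz. Then $W$ splits into countably many measurable sets, on each of which $\Phi=\sum_{i=1}^Q\delta_{\Phi_i}$ with Lipschitz maps $\Phi_i$. Their differentials are bounded a.e. in terms of the local Lipschitz constant of $\Phi$. The current
\[
G_\Phi(\alpha)=\int_W\sum_{i=1}^Q(\Phi_i,\mathrm{id})^*\alpha
\]
does not depend on the splitting. It satisfies $G_\Phi(d\lambda)=0$ for every smooth $(d-1)$-form $\lambda$ with compact support in $\R^d\times W$.
\end{theorem}

\begin{theorem}[Slicing; {\cite[Sections 4.3 and 4.5]{Fe}}]\label{thm-slice}
Let $A\Subset\Omega$ have finite perimeter, and let $s=(s',s_d)$ be locally Lipschitz. Then $A$ has density $1/2$ at every point of its reduced boundary $\partial^*A$. There is a function $\varepsilon_A:\partial^*A\to\{0,\pm1\}$ such that, for every Lipschitz $\varphi$,
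\begin{equation}\label{GG}
\int_A(\cof Ds\,\nabla\varphi)_d\,dx
=\int_{\R^{d-1}}\sum_{\substack{x\in\partial^*A\\ s'(x)=y'}}\varepsilon_A(x)\varphi(x)\,dy'.
\end{equation}
The sum is finite for a.e. $y'$.
\end{theorem}

\end{document}
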